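# Cluster Coverage for BALANS via a Stopping Time and a Swap

Claude

*Autonomous unpublished manuscript*

## Abstract

BALANS is a batch-correction method for Cell Painting data that reconstructs an affinity matrix from a few adaptively sampled rows. Its main guarantee, due to Ravi, Vadvalkar, Pandey and Shomorony, concerns a noisy block model with $K$ clusters: $O(tK\log K)$ draws supply $t$ rows from every cluster, however unequal the cluster sizes. We give a short elementary proof based on two ideas. (i) Stopping a sampling block when it first reaches a given cluster or repeats another shows that the given cluster is rarely missed. (ii) Swapping noise entries shows that two blocks rarely pick the same row. No concentration inequality or coupon collector estimate is needed, and the budget drops to the smallest possible value, $tK$. We also prove the accompanying spectral guarantee and correct its constant.

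## 1 Introduction

Cell Painting experiments produce morphological profiles for very large numbers of cells, often in several laboratories. The BALANS method of Ravi et al. (2026) removes the resulting batch effects by smoothing the profiles with an affinity matrix. To save time, it computes only a few rows of this matrix. The rows are drawn in blocks, with a preference for points that have little affinity to the earlier draws of the block.

**The sampler depends on the noise:** The main theorem of Ravi et al. states that this rule finds every cluster. Without noise the reason is immediate, as they observe: each block takes exactly one point from each cluster. With noise, a block can return to a cluster it has already visited. Different blocks are also dependent, because they read the same noisy matrix.

**Our approach:** We show that the noise-free behavior survives with probability tending to one. The first idea is to compare the chance of repeating a cluster with the chance of reaching a given new one. By Cauchy–Schwarz, this comparison needs only the mean of the noise. The second idea is that, until two blocks meet, we can interchange two points in the rows read by one block without affecting the other. This gives a birthday bound for repeated rows. A union bound over $t$ blocks finishes the proof.

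**Related Works:** The closest arguments elsewhere concern adaptive seeding for $k$-means (Ostrovsky et al., 2006; Arthur and Vassilvitskii, 2007). Our spectral bound uses an invertibility argument in the tradition of Wegner (1981) and Farrell and Vershynin (2016). Appendix B gives further credits.

**Comparison to the original proof:** The only earlier proof we know is that of Ravi et al. It uses moments and concentration of inverse-gamma sums, amplification over $O(\log K)$ blocks treated as independent, and a coupon collector tail bound. We keep its trivial upper bound on the weight of visited clusters and use none of those three steps. All our proofs are self-contained.

## 2 Key Concepts

We use the model and the sampler of Ravi et al. The set $[n]$ is partitioned into $K\ge2$ clusters $\mathcal C_1,\dots,\mathcal C_K$ of sizes $n_1,\dots,n_K$, and the observed matrix is $\widetilde A=A_0+E$.

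### 2.1 The Affinity Model

**Assumption 2.1 (Blocks and noise).** The entry $(A_0)_{ij}$ equals $p_k>0$ if $i,j\in\mathcal C_k$, and is zero if $i$ and $j$ lie in different clusters. The matrix $E$ is symmetric. Its entries on and above the diagonal are independent exponential variables, with rate $\lambda$ off the diagonal and rate $\lambda/2$ on it.

Write $p_{\min}=\min_k p_k$ and $n_{\min}=\min_k n_k$. The asymptotic regime is the one in Appendix A of Ravi et al.

**Assumption 2.2 (Growing clusters, low noise).** The integers $K$ and $t\ge1$ are fixed. As $n\to\infty$, we have $n_{\min}\to\infty$ and $\lambda p_{\min}>cn$ for a constant $c>0$.

The smallest cluster may grow arbitrarily slowly. Ravi et al. leave the restriction on $K$ implicit, and Remark A.3 shows that some restriction is necessary.

### 2.2 Adaptive Sampling and Reconstruction

The sampler makes $m$ draws in blocks of length $K$, with the last block possibly cut short. Within a block, the first draw $i_1$ is uniform on $[n]$. For $s\ge2$, the draw $i_s$ equals $j$ with probability proportional to the *weight* $1/\operatorname{cov}_s(j)$, where

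$$
\operatorname{cov}_s(j)=\sum_{r<s}\widetilde A_{i_rj}.
$$

Coverage is reset between blocks. The full blocks are therefore independent and identically distributed *given $E$*.

Let $S$ be the set of sampled indices, and let $T_k=|S\cap\mathcal C_k|$. Thus $T_k$ counts distinct rows, and our lower bounds also hold if repetitions are counted. The Nyström estimator is

$$
\widehat A=\widetilde A_S^\top\widetilde A_{S,S}^+\widetilde A_S,
$$

where the subscript $S$ selects rows, the subscript $S,S$ selects a principal submatrix, and $+$ denotes the pseudoinverse.

### 2.3 Theoretical results

Assumption 2.1 is in force throughout. The main theorem is the following.

**Theorem 1 (Cluster Coverage).** *If $m\ge tK$, then*

$$
\mathbb P\Big(\min_k T_k<t\Big)\le\left(\frac{t(K-1)n}{\lambda p_{\min}}+\binom t2\right)\sum_{k=1}^K\frac1{n_k}.\tag{1}
$$

*In particular, under Assumption 2.2, for every $\delta>0$ and all sufficiently large $n$, every $m\ge tK$ satisfies $\mathbb P(T_k\ge t\text{ for all }k)\ge1-\delta$.*

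Ravi et al. state this conclusion for $m\ge C(\delta)\,tK\log K$. Since $2\log K\ge1$, their theorem follows with $C(\delta)=2$. No sampler can succeed with fewer than $tK$ draws.

Coverage leads to their second guarantee, which is (3) below.

**Theorem 2 (Spectral Approximation).** *If $\lambda p_{\min}\ge2$, then for every $m\ge1$ and $0<\delta<1$,*

$$
\mathbb P\left(\|\widehat A-A_0\|_{\rm op}>\frac{115\,m^6}{\delta^2}\cdot\frac n\lambda\right)\le3\delta+\mathbb P\Big(\min_kT_k=0\Big).\tag{2}
$$

*Under Assumption 2.2, there is $D=D(\lambda,K,\vec p)$ such that, for any $m=m(n)\ge tK$,*

$$
\|\widehat A-A_0\|_{\rm op}\le\frac{Dn}{\sqrt t\,p_{\min}}\tag{3}
$$

*with probability tending to one. If $m$ is bounded, any $D$ with $\lambda D/p_{\min}\to\infty$ will do, for example $D=p_{\min}^2$.*

For the intended budget $m=O(tK\log K)$, the error is thus $O(n/\lambda)$ in probability. For unrestricted $m$, the value of $D$ we obtain is too large to be of practical use. The factor $1/\sqrt t$ in (3) should not be read as a rate of convergence. Indeed, Remark A.4 shows that the explicit choice $D=O(1/\lambda)$ in the original proof cannot work for all $t$ and $m$.

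Both proofs are in Appendix A.

## 3 Concluding Remarks

In the low-noise block model, the first $t$ blocks of the BALANS sampler behave, with high probability, as they would without noise. Each supplies one new row from each cluster. A first-moment bound and a symmetry suffice to prove this, and the factor $\log K$ is unnecessary in this regime.

## 4 Impact Statement

This note analyzes an existing method. It introduces no new data or algorithm.

## A Proof of Theorems

### A.1 Proof of Theorem 1

Call a block *good* if it has exactly one draw in each cluster. We show that blocks are usually good, and that good blocks are usually disjoint.

**Lemma A.1 (Missing a cluster).** *A block misses $\mathcal C_k$ with probability at most $\dfrac{(K-1)n}{\lambda p_{\min}n_k}$.*

*Proof.* Let $\tau$ be the first step at which the draw lands either in $\mathcal C_k$ or in a cluster already visited by the block. By the pigeonhole principle, $\tau\le K$. If the block misses $\mathcal C_k$, then $i_\tau\notin\mathcal C_k$, which requires $\tau\ge2$.

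Put $Y_s=\sum_{j\in\mathcal C_k}\operatorname{cov}_s(j)$. Condition on $E$ and on $i_1,\dots,i_{s-1}$, and suppose that $\tau\ge s\ge2$. Each point of a visited cluster has coverage at least $p_{\min}$, so the visited clusters have total weight at most $n/p_{\min}$. By Cauchy–Schwarz, $\mathcal C_k$ has total weight at least $n_k^2/Y_s$. The conditional probabilities therefore satisfy

$$
\mathbb P(\tau=s,\ i_s\notin\mathcal C_k\mid\cdot)\le\frac{nY_s}{p_{\min}n_k^2}\,\mathbb P(i_s\in\mathcal C_k\mid\cdot)\le\frac{nY_s}{p_{\min}n_k^2}\,\mathbb P(\tau=s\mid\cdot).
$$

Taking expectations and summing over $s$ gives

$$
\mathbb P(i_\tau\notin\mathcal C_k)\le\frac{n\,\mathbb E Y_\tau}{p_{\min}n_k^2},
\qquad\text{where}\quad
Y_\tau=\sum_{r=1}^{K-1}\mathbf 1\{\tau>r\}\sum_{j\in\mathcal C_k}E_{i_rj}.
$$

The draws $i_1,\dots,i_r$ determine whether $\tau>r$, and they are made by reading only rows $i_1,\dots,i_{r-1}$. When $\tau>r$, neither $i_r$ nor any $j\in\mathcal C_k$ indexes one of those rows. Given these draws, $E_{i_rj}$ thus still has mean $1/\lambda$. Hence $\mathbb EY_\tau\le(K-1)n_k/\lambda$. $\square$

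**Lemma A.2 (Repeating a row).** *The probability that two given blocks are both good and share a point is at most $\sum_k1/n_k$.*

*Proof.* Suppose this happens. Let $x$ be the earliest draw of the first block that also occurs in the second, say $x\in\mathcal C_k$. Let $a$ and $b$ be the possibly empty sequences that precede $x$ in the two blocks. They are disjoint by the choice of $x$, and they avoid $\mathcal C_k$ because the blocks are good.

Now fix $k$, disjoint sequences $a,b$ of length less than $K$ that avoid $\mathcal C_k$, and points $x,y\in\mathcal C_k$. Let $\pi(a,x)$ be the probability, given $E$, that a block begins with $a$ followed by $x$.

For every index $j$ occurring in $b$, swap $E_{jx}$ with $E_{jy}$, and likewise their mirror images. This preserves the law of $E$. It does not touch the rows in $a$, so $\pi(a,x)$ is unchanged. Along $b$ it only interchanges the weights of $x$ and $y$, so it turns $\pi(b,x)$ into $\pi(b,y)$. Therefore

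$$
\mathbb E[\pi(a,x)\pi(b,x)]=\mathbb E[\pi(a,x)\pi(b,y)].
$$

Average over $y$, and sum over $x$ and all such $a,b$:

$$
\sum_{a,b}\sum_{x\in\mathcal C_k}\mathbb E[\pi(a,x)\pi(b,x)]
=\frac1{n_k}\sum_{a,b}\sum_{x,y\in\mathcal C_k}\mathbb E[\pi(a,x)\pi(b,y)]\le\frac1{n_k}.
$$

For the inequality, note that $\mathbb E[\pi(a,x)\pi(b,y)]$ is the probability that the two blocks begin with $(a,x)$ and $(b,y)$. These events are disjoint, since they specify each block up to its first visit to $\mathcal C_k$. Summing over $k$ proves the lemma. $\square$

*Proof of Theorem 1.* If the first $t$ blocks are good and pairwise disjoint, then $T_k\ge t$ for all $k$. A block that is not good misses a cluster. Adding the bounds of Lemma A.1 over the $t$ blocks and $K$ clusters, and those of Lemma A.2 over the $\binom t2$ pairs of blocks, gives (1). Under Assumption 2.2, its right side is at most $(tK/c+t^2)K/n_{\min}$, which tends to zero. $\square$

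### A.2 Proof of Theorem 2

Condition on the whole sequence $\omega$ of $m$ draws, and assume that it meets every cluster. To prove (2), it suffices to show that the error bound fails with conditional probability at most $3\delta$. Write $M=\widetilde A_{S,S}$.

**Noise bounds.** Multiply one entry of $\widetilde A$, together with its mirror image, by $\theta\ge1$. Every weight and every sum of weights changes by a factor in $[1/\theta,1]$. Hence $\mathbb P(\omega\mid E)$ changes by a factor in $[\theta^{-m},\theta^m]$.

Fix all the independent noise entries but one, of rate $\nu\ge\lambda/2$. Let $L(x)$ be the probability of $\omega$ when that entry equals $x$. By Bayes' rule, the entry has conditional density $f(x)\propto e^{-\nu x}L(x)$. We draw two conclusions.

First, multiplying $x$ by $\theta\ge1$ multiplies the corresponding entry of $\widetilde A$ by at most $\theta$. So $L(x)/x^m$ is nonincreasing, and $f$ is a Gamma$(m+1,\nu)$ density times a nonincreasing function. The entry is therefore stochastically smaller than that gamma variable, which gives

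$$
\mathbb E[E_{ij}^2\mid\omega]\le\frac{(m+1)(m+2)}{\nu^2}\le\Big(\frac{5m}\lambda\Big)^2.\tag{4}
$$

Second, adding $h\ge0$ to a diagonal entry of $\widetilde A$ multiplies it by at most $e^{h/p_{\min}}$. For a diagonal entry, since $\lambda p_{\min}\ge2$,

$$
f(x+h)\ge f(x)\,e^{-(\lambda/2+m/p_{\min})h}\ge f(x)\,e^{-m\lambda h}.
$$

Integrating over $h\ge0$ shows that $f(x)\le m\lambda$.

**Invertibility.** If $\sigma_{\min}(M)\le\eta$, there are a unit vector $v$ and an index $i\in S$ with $\|Mv\|\le\eta$ and $v_i^2\ge1/m$. Fix $i$ and all entries except $E_{ii}$. If two values $x,x'$ of this entry admit such vectors $v,v'$, then by symmetry

$$
\frac{|x-x'|}m\le|(x-x')v_iv_i'|=|v'^\top M(x)v-v^\top M(x')v'|\le2\eta.
$$

All such values thus lie in an interval of length $2m\eta$. The density bound and a union bound over $i$ give

$$
\mathbb P(\sigma_{\min}(M)\le\eta\mid\omega)\le2m^3\lambda\eta.\tag{5}
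$$

In particular, $M$ is almost surely invertible.

**Putting it together.** Choose a representative in $S$ for each cluster. Let $W$ be the $|S|\times n$ matrix whose column $j$ is the indicator of the representative of $j$'s cluster. Then $(A_0)_S=(A_0)_{S,S}W$ and $A_0=W^\top(A_0)_{S,S}W$. Hence $\widetilde A_S=MW+R$ with $R=E_S-E_{S,S}W$. Expanding $\widehat A=(MW+R)^\top M^{-1}(MW+R)$ gives

$$
\widehat A-A_0=G+R^\top M^{-1}R,\qquad G=W^\top E_S+R^\top W.
$$

Each entry of $R$ is a difference of two nonnegative noise entries, and each entry of $G$ is a signed sum of three. By (4), the Frobenius norms satisfy

$$
\mathbb E\big[\|G\|_F\mid\omega\big]\le\frac{15mn}\lambda,\qquad
\mathbb E\big[\|R\|_F^2\mid\omega\big]\le\frac{50m^3n}{\lambda^2}.
$$

Apply Markov's inequality twice, and apply (5) with $\eta=\delta/(2m^3\lambda)$. With conditional probability at least $1-3\delta$,

$$
\|\widehat A-A_0\|_{\rm op}\le\frac{15mn}{\delta\lambda}+\frac{50m^3n}{\delta\lambda^2}\cdot\frac{2m^3\lambda}\delta\le\frac{115\,m^6n}{\delta^2\lambda}.
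$$

This proves (2).

**Choice of $D$.** Put $g=\lambda D/p_{\min}$, so that the right side of (3) is $gn/(\sqrt t\,\lambda)$. Take $\delta^2=115m^6\sqrt t/g$ in (2). Together with Theorem 1, this proves (3) whenever $m^6=o(g)$, which settles the case of bounded $m$.

For unrestricted $m$, take $D=\lambda^{12}p_{\min}^{14}$, so that $g\ge(cn)^{13}$. The preceding argument covers $m\le Kn^2$. If $m>Kn^2$, the uniform opening draws of the blocks exhaust $[n]$, except with probability at most $ne^{-n}$. In that case $\widehat A=\widetilde A$ and the error is at most $\|E\|_F$. Since $\mathbb E\|E\|_F^2\le8n^2/\lambda^2$, Markov's inequality gives (3). $\square$

### A.3 Remarks on the Statements

Neither remark is used in the proofs above.

**Remark A.3 ($K$ cannot grow freely).** Bound (1) also tends to zero when $K$ grows with $K=o(\sqrt{n_{\min}})$. With no restriction on $K$, however, even $O(tK\log K)$ draws can fail.

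To see this, take all $p_k=1$, $\lambda=n$, $n_1=\lfloor\sqrt K\rfloor$, and $K-1$ further clusters of size $N$. First fix $K\ge3$ and let $N\to\infty$. With probability $1-o(1)$, every noise entry is below $n^{-1/2}$. Consider the steps $2\le s\le\tau$, with $\tau$ as in Lemma A.1 for $k=1$. An unvisited large cluster has weight at least $N\sqrt n/K$, while the visited clusters have weight at most $n$. The coverages in $\mathcal C_1$ are sums of previously unread entries, so they can be coupled to Gamma$(s-1,n)$ variables. Thus $\mathcal C_1$ has weight $O(n)$ in probability.

It follows that the first $K-1$ draws visit the large clusters once each, with probability $1-o(1)$. At the last draw these clusters have weight $(1-o(1))n$, while the coupled weight of $\mathcal C_1$ has mean $nn_1/(K-2)$. A block therefore meets $\mathcal C_1$ with probability at most $\sqrt K/(K-2)+o(1)$. If $K\to\infty$ slowly enough, $O(t\log K)$ blocks all miss $\mathcal C_1$ with probability tending to one.

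**Remark A.4 ($D$ cannot be $O(1/\lambda)$).** Take $m>Kn^2$. As above, $\widehat A=\widetilde A$ with probability tending to one. By the law of large numbers, with probability tending to one,

$$
\|\widehat A-A_0\|_{\rm op}\ge\frac{\mathbf 1^\top E\,\mathbf 1}n\ge\frac n{2\lambda}.
$$

So (3) forces $\lambda D/p_{\min}\ge\sqrt t/2$ for large $n$. A single $D(\lambda,K,\vec p)$ that serves every $t$ and $m$ must therefore satisfy $\lambda D/p_{\min}\to\infty$.

The original argument reaches $D=O(1/\lambda)$, for fixed $K$ and $\vec p$, by treating the noise as centered and expanding a Neumann series around $(A_0)_{S,S}$. The noise has positive mean, and that matrix is singular once $|S|>K$. Estimates (4) and (5) replace those two steps.

## B Related Works

### B.1 Adaptive Seeding

Ostrovsky et al. (2006) show that distance-weighted seeding places its seeds in different clusters when the data are well separated. Comparing the sampling mass of visited and unvisited clusters is also central to the analysis of Arthur and Vassilvitskii (2007). Lemma A.1 makes such a comparison for inverse-coverage weights, and its last step is the argument behind the identity of Wald (1944). Lemma A.2 adapts the usual birthday bound by means of exchangeability.

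### B.2 Low-Rank Approximation and Invertibility

Hamm and Huang (2019) give perturbation bounds for row and column approximations of noisy low-rank matrices. Park and Nakatsukasa (2022) explain how small eigenvalues of the core matrix can make the indefinite Nyström method unstable.

The use of diagonal randomness to exclude small eigenvalues goes back to Wegner (1981); see also Friedland and Giladi (2013). Estimate (5) has the same form as the bound of Farrell and Vershynin (2016), who also note that bounded conditional densities suffice. Reweighting the law of the data by the probability of the observed selection, as we do for (4) and (5), is standard in selective inference (Tian and Taylor, 2015).
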